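# A short proof of the analogy theorem in Hoare logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikitin's analogy theorem describes when two predicates on a metric space of states still agree after the execution of a program that moves each state by at most γ. Its original proof estimates the position of the output states separately for each of three Hoare triples.

We follow truth values instead of distances. A predicate that is constant across steps shorter than δ cannot be changed by a program with γ < δ. The resulting proof uses the triangle inequality once, and this use cannot be removed. It also enlarges the stability radius from δ − 2γ to the optimal value δ.

Two clauses of the original statements are false without a qualification that appears only in their proofs. We give finite counterexamples, state the qualifications explicitly, and prove all other clauses as printed.

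## 1. Introduction

An argument by analogy carries a property from one object to a similar one. Several approaches try to say when this is justified. Gentner [2] describes analogy as a mapping that preserves relational structure. Davies and Russell [3] make the inference deductive by adding a determination rule, whose content is:

*Objects that agree on one set of attributes also agree on another.*

Such a rule requires exact agreement. Nikitin [1] works instead with closeness in a metric, with a view to knowledge transfer between machine learning models. His analogy theorem has a preliminary form in predicate logic and a main form, consisting of three triples, in Hoare logic [4]. The proof of the main form follows one plan:

*Bound the distances between states after execution, then apply the hypotheses to those states.*

We know of no other proof. The plan requires an estimate for each triple and loses γ for each execution.

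A different method is standard in information-flow security. It appears in Rushby's "locally respects" condition [5] and in the confinement lemma of Volpano, Smith and Irvine [6]:

*If a step leaves an observation unchanged, two states that look alike before the step look alike after it.*

The aim of this paper is to prove the analogy theorem by this method. The method is not new. Our contribution is the observation that it applies here without an extra hypothesis, because the precondition of the stability triple already forces γ < δ. All the proofs are self-contained, and we keep the labels of [1] for axioms and conditions.

## 2. Materials and methods

### 2.1. The analogy theorem in predicate logic

Let X be a set with a reference element $x_0$, let F and L be predicates on X, and let ε and δ be real constants. The function $D:X\times X\to\mathbb R$ and the predicates satisfy the following axioms, with free variables universally quantified.

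| Axiom | Label |
|---|---|
| $D(x,x)=0$ | (A3) |
| $D(x,y)\ge 0$ | (A4) |
| $D(x,y)=0\leftrightarrow x=y$ | (A5) |
| $D(x,y)=D(y,x)$ | (A6) |
| $D(x,z)\le D(x,y)+D(y,z)$ | (A7) |
| $D(x,y)\le\delta\to(F(x)\leftrightarrow F(y))$ | (A8) |
| $D(x,y)\le\delta\to(L(x)\leftrightarrow L(y))$ | (A9) |
| $F(x_0)\leftrightarrow L(x_0)$ | (A10) |
| $\exists x\,[D(x,x_0)>\delta\wedge\neg(F(x)\leftrightarrow L(x))]$ | (A11) |

The hypotheses (M1)–(M3) of [1] only name the complementary regions $D(x,x_0)\le\varepsilon$ and $D(x,x_0)>\varepsilon$. That paper also imposes a regularity condition. It asks for $\tau>0$ and, for each $G\in\{F,L\}$, a Lipschitz function $f_G$ with constant $K_G>0$ such that:

- $G(x)\leftrightarrow f_G(x)\ge0$;
- $|f_G(x)|\ge\tau$ whenever $D(x,x_0)\le\delta$;
- $\delta\le\tau/K_G$.

The proof does not need this condition.

**Analogy theorem (predicate logic).** If ε < δ, then (A8)–(A11) imply

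$$\forall x\,[D(x,x_0)\le\varepsilon\to(F(x)\leftrightarrow L(x))]. \tag{1}$$

Moreover, in each model, after exchanging the names F and L if necessary,

$$\exists x\,[D(x,x_0)>\varepsilon\wedge F(x)\wedge\neg L(x)]. \tag{2}$$

**Proof.** If $D(x,x_0)\le\varepsilon<\delta$, then (A8), (A10) and (A9) give

$$F(x)\iff F(x_0)\iff L(x_0)\iff L(x).$$

The witness of (A11) lies at distance greater than δ > ε from $x_0$ and satisfies exactly one of the two predicates. Call that predicate F. ∎

This is the argument of [1] in condensed form. The exchange of names corresponds to the appeal to symmetry made there, and Example 1 shows that it must be part of the statement. We now use a chain of the same kind for programs.

### 2.2. The analogy theorem in Hoare logic

Let (X, D) be a metric space of states with reference state $s_0$. Fix ε > 0, δ > 0 and γ ≥ 0. A program S acts by a map $\varphi:X\to X$. The standing conditions are as follows.

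| Condition | Label |
|---|---|
| $\forall s\,[D(s,s_0)\le\varepsilon\to(F(s)\leftrightarrow L(s))]$ | (U1) |
| $\exists s\,[D(s,s_0)>\varepsilon\wedge F(s)\wedge\neg L(s)]$ | (U2) |
| $\forall s\,\forall t\,[D(s,t)<\delta\to(F(s)\leftrightarrow F(t))]$ | (U3) |
| $\forall s\;D(\varphi(s),s)\le\gamma$ | (C1) |
| $\forall s\,[F(s)\to F(\varphi(s))]$ | (C2) |

As in [1], postconditions are written in terms of the initial state. Thus $\{P(s)\}\,S\,\{Q(\varphi(s))\}$ means $P(s)\to Q(\varphi(s))$. From this implication, the assignment axiom for $s:=\varphi(s)$ and the rule of consequence give a formal derivation of the triple. A triple with two initial states refers to one execution from each, as in relational Hoare logic [7].

The proof in [1] introduces one further assumption:

$$\exists s^*\,\forall\psi\;[D(s^*,s_0)>\varepsilon+\gamma\to\neg L(\psi(s^*))]. \tag{U2.1}$$

Here ψ ranges over a class of state transformations that contains φ. Case (a) below is the case treated in [1]. Case (b) is an addition, which derives the second triple from the stability of L.

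**Analogy theorem (Hoare logic).** Under the standing conditions, the triples

$$\{D(s,s_0)\le\varepsilon-\gamma\}\;S\;\{F(\varphi(s))\leftrightarrow L(\varphi(s))\}, \tag{U4}$$

$$\{D(s^*,s_0)>\varepsilon+\gamma\wedge F(s^*)\}\;S\;\{\neg L(\varphi(s^*))\}, \tag{U5}$$

$$\{D(s_1,s_2)<\delta-2\gamma\}\;S\;\{F(\varphi(s_1))\leftrightarrow F(\varphi(s_2))\} \tag{U6}$$

hold for all states $s,s_1,s_2$, and for every state $s^*$ such that either

- (a) $s^*$ is a witness of (U2.1), or
- (b) $s^*$ is a witness of (U2), L satisfies (A9), and γ ≤ δ.

**Proof.** *(U4).* By (A7), (C1) and the precondition, $D(\varphi(s),s_0)\le\gamma+(\varepsilon-\gamma)=\varepsilon$. Apply (U1) to $\varphi(s)$.

*(U5).* In case (a), take ψ = φ. In case (b), (C1) and (A9) give $L(\varphi(s^*))\iff L(s^*)$, and $L(s^*)$ is false.

*(U6).* Since $0\le D(s_1,s_2)<\delta-2\gamma$ and γ ≥ 0, both γ and $D(s_1,s_2)$ are less than δ. Hence (C1) and (U3) give

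$$F(\varphi(s_1))\iff F(s_1)\iff F(s_2)\iff F(\varphi(s_2)). \tag{3}$$

This proves the theorem. ∎

The chain (3) never adds distances, so it proves more than (U6).

**Corollary.** Assume (U3), (C1) and γ < δ. Then (C2) holds automatically, and for every n ≥ 0

$$\{D(s_1,s_2)<\delta\}\;S^n\;\{F(\varphi^n(s_1))\leftrightarrow F(\varphi^n(s_2))\}. \tag{4}$$

If (U1) and (A9) also hold, then

$$\{D(s,s_0)\le\varepsilon\}\;S^n\;\{F(\varphi^n(s))\leftrightarrow L(\varphi^n(s))\}. \tag{5}$$

**Proof.** By (C1) and (U3), an execution does not change the value of F. Under (A9), it does not change the value of L either. So (4) and (5) reduce to the case n = 0, where they are (U3) and (U1). ∎

## 3. Results

### 3.1. Checking the statements on finite models

We first show that the qualifications attached to (2) and (U5) cannot be omitted. Except in Example 3, the states are real numbers, $D(x,y)=|x-y|$, and the reference element is 0.

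**Example 1: (2) fails without the exchange of names.** Take $X=\{0,2\}$, ε = 1/2 and δ = 1. Let L hold everywhere and let F hold only at 0.

Distinct points are more than δ apart, so (A8) and (A9) hold. Both predicates hold at 0, which gives (A10), and the point 2 witnesses (A11). The regularity condition holds with $f_F(x)=1-x$, $f_L(x)=1$ and $\tau=K_F=K_L=1$. However, no point satisfies $F\wedge\neg L$. Formula (4) of [1], read literally, therefore does not follow from its hypotheses.

**Example 2: (U5) fails for the witness of (U2).** Take $X=\{0,4,5\}$, ε = 2, δ = 3 and γ = 1. Let F hold everywhere and let L fail only at 4. Let φ send 4 to 5 and fix the other states.

The only state within ε of 0 is 0 itself, so (U1) holds. The state 4 is the unique witness of (U2). Conditions (U3) and (C2) hold because F is constant, and (C1) is clear. The restriction $\gamma<\min(\varepsilon,\delta/2)$ recommended in [1] also holds.

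The precondition of (U5) is true exactly at 4 and 5. Both states are sent to 5, where L is true. Thus (U5) fails at every state that meets its precondition. It cannot be asserted for an arbitrary $s^*$, or for a witness of (U2), on the standing conditions alone.

### 3.2. Limits of further simplification

**Example 3: the triangle inequality is needed.** Take three states $s_0,a,b$ and a symmetric function D, zero on the diagonal, with

$$D(s_0,a)=D(a,b)=1,\qquad D(s_0,b)=3.$$

Put ε = 2, δ = 3 and γ = 1. Let F hold everywhere and let L fail only at b. Let φ send a to b and fix the other states.

Then (A3)–(A6), (U1)–(U3), (C1) and (C2) hold. So does (U2.1), since no state is farther than ε + γ from $s_0$. But $D(a,s_0)\le\varepsilon-\gamma$, and F and L differ at $\varphi(a)=b$, so (U4) fails. Every proof of the theorem must therefore use (A7).

**Example 4: both bounds in (4) are optimal.** For any ε, δ, ρ > 0, take $X=\{-\rho,0,\delta,\delta+\varepsilon\}$. Let F hold at the positive states and let L hold only at δ. The predicates differ only at δ + ε, which gives (U1) and (U2). States with different values of F are at least δ apart, which gives (U3).

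For the identity program, the pair (0, δ) shows that the precondition of (4) cannot be relaxed to $D(s_1,s_2)\le\delta$.

Now suppose γ ≥ δ. The program that sends 0 to δ and fixes the other states satisfies (C1) and (C2). It takes −ρ and 0 to states with different values of F. Since ρ is arbitrary, no positive radius can be guaranteed in (4) when γ ≥ δ.

## 4. Discussion of results

Table 1 compares the two proofs of the Hoare form.

**Table 1.** Steps and conclusions of the two proofs.

| | Proof in [1] | Present proof |
|---|---|---|
| (U4) | One triangle inequality | The same |
| (U5) | A reverse triangle estimate, then (U2.1) and (C2) | One instance of (U2.1), or of (A9) |
| (U6) | Auxiliary condition (U1.1), two triangle inequalities, estimates (14)–(16), then (U3) | The chain (3): three instances of (U3) |
| Stability radius obtained | δ − 2γ, for one execution | δ, for any number of executions |
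| Range with a non-empty stability guarantee | γ < δ/2 | γ < δ |

The original proof is elementary, so the saving is modest. For (U4) we keep the original step, and for case (a) of (U5) we only remove steps that were not needed. The change of argument is in (U6), the longest part of the original proof. There the distance between the two outputs is never estimated, and the only metric axiom used is non-negativity. In particular, (U6) and the corollary remain valid for non-negative divergences that are not symmetric or that violate the triangle inequality.

Case (a) of (U5) carries little information. Condition (U2.1) assumes the desired conclusion, and $s^*=s_0$ always satisfies it vacuously. In case (b), the violation persists for a reason that can be checked without running the program. The price is axiom (A9), which [1] assumes in the predicate form but not in the Hoare form.

Chains of short steps also show how restrictive the stability axioms are. Any two points of $\mathbb R^d$ are joined by finitely many steps shorter than δ, so (U3) on all of $\mathbb R^d$ forces F to be constant. This is the known obstruction to global robustness of classifiers [8]. A non-constant F requires a state space whose two classes are separated by a gap of at least δ.

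## 5. Conclusion

The analogy theorem in Hoare logic follows from one triangle inequality and from the fact that a short step does not change a stable predicate. Triples (U4) and (U6) hold as printed in [1], and (U5) holds under the assumption used in its original proof. The unqualified versions of (U5) and of the existential first-order clause are false. The loss of 2γ in the stability triple is unnecessary: for γ < δ the full radius δ survives any number of executions, and neither bound can be improved.
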